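\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ltop}{\lambda_{\mathrm{top}}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{\bf Necessary and sufficient conditions for pathwise turnpike and
dissipativity estimates in nonconvex stochastic optimal control problems
that are linear-quadratic at infinity}
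\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study discrete-time stochastic optimal control problems with invertible
nonlinear drift, possibly nonconvex state cost and additive nondegenerate
Gaussian noise. The control enters linearly with quadratic cost, and at infinity
the problem is linear-quadratic, controllable and detectable. We prove that
optimal solutions have the exponential pathwise turnpike property in mean square
if and only if the optimal closed loop has a negative top Lyapunov exponent. For
$0<p\le2$, $p\neq1$, strict dissipativity with respect to the squared $L^p$
distance holds if and only if the $p$-th moment Lyapunov exponent is negative
and a margin condition is satisfied. Outside specified borderline cases, we also
determine the power of the horizon that governs the worst-case expected time
which near-optimal paths spend away from the turnpike. This power is $1/2$ for
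every scalar problem of the class whose optimal feedback has a jump.
\end{abstract}

\section{INTRODUCTION}

An optimal control problem (OCP) has the turnpike property if, on long horizons,
its optimal and near-optimal solutions remain close to one distinguished
solution at all but a few time instants. For deterministic problems this
behavior is tied to strict dissipativity \cite{Willems}, and under suitable
conditions the two are equivalent, see \cite{GrueneMueller}. Under persistent
noise the distinguished solution is a stationary process. Closeness may then
refer to distributions or, more strongly, to paths driven by the same noise.

Schie{\ss}l, Ou, Faulwasser, Baumann and Gr\"une \cite{Source} obtained the
pathwise version for linear-quadratic (LQ) problems from a dissipation
inequality in mean square, see also \cite{GeneralizedLQ}. For nonlinear
problems, strict dissipativity implies a hierarchy of turnpike properties
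\cite{Relationship} and underlies the stability theory of stochastic economic
predictive control \cite{MPC}. In these works dissipativity is a hypothesis,
which has been verified for LQ problems and in particular examples. Other
pathwise results rely on LQ structure or convexity, see, e.g.,
\cite{BrockMajumdar,SunYong,BayraktarJian}, whereas the nonlinear results in
\cite{GrosZanon,Conforti} concern distributions. This leaves two questions. When
does a nonlinear, nonconvex problem have a pathwise turnpike, and do the LQ
estimates remain valid if it does?

We address these questions for the OCPs of Assumption~\ref{ass}. They arise from
a controllable and detectable LQ problem with nondegenerate noise by changing
the drift on a bounded set, keeping it invertible, and adding to the state cost
any continuous function that vanishes at infinity. Neither these changes nor the
noise have to be small, and the optimal feedback may be discontinuous. We obtain
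three results.
\begin{enumerate}[1)]
\item For $0<p\le 2$, $p\ne1$, the $L^p$ versions of the dissipation inequality
and of the turnpike estimate of \cite{Source} are equivalent. They hold exactly
if the moment Lyapunov exponent $\Lambda(p)$ of the optimal closed loop is
negative and a margin condition is satisfied. The latter is automatic for $p<1$
(Theorem~\ref{thm_diss}).
\item Optimal solutions have the exponential turnpike property in mean square
exactly if the top Lyapunov exponent $\ltop$ is negative
(Theorem~\ref{thm_exp}). In dimension one this is always the case
(Corollary~\ref{cor}).
\item In the LQ case a near-optimal path spends a bounded expected time away
from the turnpike. In our class this time can grow like a power $N^{1-p_*/2}$ of
the horizon $N$. We identify $p_*$ if $\ltop\neq0$ and the problem is regular or
switching in the sense of Definition~\ref{def_margin} (Theorem~\ref{thm_exc}).
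\end{enumerate}

Several ideas come from the theory of random dynamical systems. Moment Lyapunov
exponents \cite{Arnold84} were used in \cite{BaxendaleStroock} to describe the
approach and separation of two trajectories of a smooth stochastic flow. It is
known from \cite{Kesten,Pikovsky} that their zeros produce power laws. The
passage from local to global synchronization through a contracting region
follows the idea of \cite{FGS}. These works concern uncontrolled systems. Here
the closed loop is given only implicitly and need not be smooth, and it is
perturbed by arbitrary adapted controls within a cost budget.

Section~\ref{sec_setting} fixes the problem class and the notions of
dissipativity and turnpike. Section~\ref{sec_stat} constructs the optimal
stationary pair and analyzes its closed loop. The three theorems are proved in
Section~\ref{sec_main}. Examples follow in Section~\ref{sec_ex} and a summary in
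Section~\ref{sec_sum}.

\section{SETTING AND PRELIMINARIES}\label{sec_setting}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm,
$\|x\|_Q^2=x^TQx$, and $\|Y\|_{L^p}=(\E|Y|^p)^{1/p}$, also for $p<1$. The
constants $c,C>0$ and $\rho\in(0,1)$ may change from line to line. They never
depend on the time, the horizon or the control. We often use the inequality
\begin{equation}\label{eq_tri}
|z+z'|^p\le(1+t)|z|^p+(1+1/t)|z'|^p,\qquad t>0,\quad 0<p\le2 .
\end{equation}

\subsection{Problem formulation}

Consider the system
\begin{equation}\label{eq_sys}
X(k+1)=a(X(k))+BU(k)+W(k),\qquad X(0)=X_0,
\end{equation}
with states in $\R^n$ and controls in $\R^l$. The $W(k)$ are i.i.d.\ with law
$\mathcal N(0,\Sigma_W)$. Let $\F_k$ be generated by $W(0),\dots,W(k-1)$ and an
initial $\sigma$-algebra $\F_0$ that is independent of the noise. Initial values
and controls are square integrable, $X_0$ is $\F_0$-measurable and $U(k)$ is
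$\F_k$-measurable. In particular, controls may depend on the past. The OCP is
\begin{equation}\label{eq_ocp}
\min_{U(\cdot)}J_N(X_0,U):=\sum_{k=0}^{N-1}\ell(X(k),U(k)),\qquad
\ell(X,U):=\E\big[q(X)+\|U\|_R^2\big].
\end{equation}
The following assumption is in force throughout the paper.

\begin{assumption}\label{ass}
\begin{enumerate}[(i)]
\item The map $a$ is a $C^2$ diffeomorphism of $\R^n$, and $a(x)=Ax$ outside a
bounded set.
\item The function $q$ is continuous, and $q(x)-\|x\|_Q^2\to0$ as
$|x|\to\infty$.
\item We have $\Sigma_W>0$, $R>0$ and $Q\ge0$. The pair $(A,B)$ is controllable
and $(A,Q^{1/2})$ is detectable.
\end{enumerate}
\end{assumption}

Let $\gamma$ be the density of the noise and $W$ a further independent copy of
it. For a function $g$ we put $\bar g(y):=\E\,g(y+W)$.

Let $P\ge0$ be the stabilizing solution of
$P=A^TPA+Q-A^TPB(R+B^TPB)^{-1}B^TPA$, let $K$ be the associated feedback, and
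let $A_K=A+BK$. Linear changes of coordinates in $x$ and $u$ affect only the
constants in our results. We may therefore assume $R+B^TPB=I$ and
$\|A_K\|<\theta<1$ for a fixed $\theta$. With $v=u+B^TPa(x)$, completing the
square gives
\begin{equation}\label{eq_square}
a(x)+Bu=b(x)+Bv,\qquad
q(x)+\|u\|_R^2+\|a(x)+Bu\|_P^2-\|x\|_P^2=q_0(x)+|v|^2 .
\end{equation}
Here $q_0$ is continuous and vanishes at infinity, and $b=(I-BB^TP)a$ equals
$A_Kx$ outside a bounded set. Since $\det(I-BB^TP)=\det R\neq0$, the map $b$ is
a $C^2$ diffeomorphism.

\subsection{Pathwise dissipativity and turnpike}

Let $(X^s(\cdot),U^s(\cdot))$ be a stationary solution of \eqref{eq_sys} with
stage cost $\ell^s$. For another solution driven by the same noise we set
\[
d_p(k):=\big\|\big(X(k)-X^s(k),\,U(k)-U^s(k)\big)\big\|_{L^p}.
\]

\begin{definition}\label{def_diss}
Let $0<p\le2$. The OCP is \emph{$p$-dissipative} if there are $c>0$ and real
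storage functions $\lambda(k,\cdot)$ on $L^2(\Omega,\F_k,\Prob;\R^n)$, bounded
from below uniformly in $k$, such that
\begin{equation}\label{eq_diss}
\ell(X(k),U(k))-\ell^s+\lambda(k,X(k))-\lambda(k+1,X(k+1))\ge c\,d_p(k)^2
\end{equation}
for all $k$ and all square integrable $\F_k$-measurable pairs $(X(k),U(k))$.

The OCP has the \emph{$p$-turnpike property} if there is $c>0$, and for each
$X_0$ a constant $C$, such that for all $N\in\N$ and $\delta,\eps>0$ every
control with $J_N(X_0,U)\le N\ell^s+\delta$ satisfies
\begin{equation}\label{eq_tp}
\#\{k<N\mid d_p(k)^2>\eps\}\le\frac{\delta+C}{c\,\eps}.
\end{equation}
\end{definition}

For $p=2$ these are the properties shown for LQ problems in
\cite[Lemma~6 and Theorem~2]{Source}. Both become weaker as $p$ decreases. For
every $p$, Markov's inequality turns \eqref{eq_tp} into a pathwise turnpike
property in probability: at most $(\delta+C)/(c\eps^2\eta^{2/p})$ instants
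satisfy $\Prob(|X(k)-X^s(k)|>\eps)>\eta$.

\section{STATIONARY SOLUTIONS AND LYAPUNOV EXPONENTS}\label{sec_stat}

\subsection{The optimal stationary pair}

The role of the Riccati equation is taken by the average-cost Bellman equation.
We solve it by a coupling estimate of the kind used in
\cite{HairerMattingly,Conforti}.

\begin{lemma}\label{lem_bell}
There are $\ell^s\in\R$ and a continuous function $h(x)=\|x\|_P^2+h_0(x)$, with
$h_0$ of at most linear growth, such that
\begin{equation}\label{eq_bell}
h(x)+\ell^s=\min_u\big\{q(x)+\|u\|_R^2+\bar h(a(x)+Bu)\big\}.
\end{equation}
The function $G:=\bar h_0$ is real analytic, each of its derivatives of positive
order is bounded, and $\nabla G$ and $\nabla^2G$ vanish at infinity.
\end{lemma}

\begin{proof}
Put $H_g(y)=\min_v\{|v|^2+\bar g(y+Bv)\}$ and $\mathcal Tg=q_0+H_g\circ b$. By
\eqref{eq_square}, we need $h_0$ such that $\mathcal Th_0-h_0$ is constant.

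\emph{Step 1.} Let $\mathcal S$ be the set of continuous $g$ with
$|g(x)-g(x')|\le L(1+\beta|x-x'|)$. We choose $\beta$ and $L$ such that
$\mathcal T\mathcal S\subset\mathcal S$. Let $\tau(s)<1$ be the largest total
variation distance between the laws of $y+W$ and $y'+W$ for $|y-y'|\le s$. A
maximal coupling of these laws shows that for $g\in\mathcal S$
\[
|\bar g(y)-\bar g(y')|\le L\big(\tau(|y-y'|)+\beta|y-y'|+2\beta\E|W|\big).
\]
The same bound follows for $H_g$. There is $C_b$ with
$|b(x)-b(x')|\le\theta|x-x'|+C_b$. With $s=|x-x'|$ and $C_1=C_b+2\E|W|$ we get
\[
|\mathcal Tg(x)-\mathcal Tg(x')|
\le\osc q_0+L\big[\tau(\theta s+C_b)+\beta\theta s+\beta C_1\big].
\]
Let $s_0=2C_1/(1-\theta)$ and $\beta=(1-\tau(\theta s_0+C_b))/(2C_1)$. Both for
$s\ge s_0$ and for $s\le s_0$ the bracket is at most $1+\beta s-\beta C_1$.
Hence every $L\ge\osc q_0/(\beta C_1)$ works.

\emph{Step 2.} Differentiating $\gamma$ under the integral shows that each
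derivative of $\bar g$ of positive order is bounded, uniformly in
$g\in\mathcal S$. Minimizers satisfy $2v=-B^T\nabla\bar g(y+Bv)$, so they are
uniformly bounded, and the functions $H_g$ are uniformly Lipschitz. Thus
$g\mapsto\mathcal Tg-\mathcal Tg(0)$ maps the closed convex set
$\{g\in\mathcal S\mid g(0)=0\}$ into an equicontinuous subset of itself. It is
continuous for locally uniform convergence. The Schauder--Tychonoff theorem
yields a fixed point $h_0$. As a Gaussian convolution, $G$ is analytic.

\emph{Step 3.} Write $H=H_{h_0}$. Almost everywhere,
$\nabla H(y)=\nabla G(y+Bv)$ for a minimizer $v$. Moreover,
\[
\nabla G=\nabla\gamma*q_0+\gamma*\nabla(H\circ b).
\]
Hence $m=\limsup_{|y|\to\infty}|\nabla G(y)|$ satisfies $m\le\theta m$, that is,
$m=0$. So $\nabla(H\circ b)$ vanishes at infinity. Differentiating the kernels
once more shows the same for $\nabla^2G$.
\end{proof}

We keep $H=H_{h_0}$, put $\varphi(y,v)=|v|^2+G(y+Bv)$, and fix a Borel selection
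$v^*(y)$ of minimizers of $\varphi(y,\cdot)$. The optimal feedback and the
closed-loop map are
\[
\kappa(x)=-B^TPa(x)+v^*(b(x)),\qquad F(x)=a(x)+B\kappa(x)=b(x)+Bv^*(b(x)).
\]
Both $\kappa(x)-Kx$ and $F(x)-A_Kx$ are bounded. The \emph{gap} of a control
value is
\[
\Delta(x,u):=q(x)+\|u\|_R^2+\bar h(a(x)+Bu)-h(x)-\ell^s
=\varphi(b(x),v)-H(b(x))\ge0 .
\]
We measure its degeneracy by
\[
\chi(x):=\sup_{u\ne\kappa(x)}\frac{|u-\kappa(x)|^2}{\Delta(x,u)}\in(0,\infty].
\]
The next lemma provides all the regularity that we need, even if $\kappa$ has
jumps.

\begin{lemma}\label{lem_reg}
There are a closed ball $\Ball$ and a constant $C_0$ with the following
properties.
\begin{enumerate}[(a)]
\item $\Delta(x,u)\le C|u-\kappa(x)|^2$ holds everywhere. If $x\notin\Ball$ or
$|u-\kappa(x)|\ge C_0$, then $\Delta(x,u)\ge\frac12|u-\kappa(x)|^2$.
\item $\vol\{x\in\Ball\mid\chi(x)>t\}\le C/t$ for all $t>0$.
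\item If $\chi(x)<\infty$, then $F$ is differentiable at $x$ with
$\|DF(x)^{-1}\|\le C$, and for all $z$
\[
|\kappa(x+z)-\kappa(x)|+|F(x+z)-F(x)|\le C\chi(x)|z|,\qquad
|F(x+z)-F(x)-DF(x)z|\le C\chi(x)^3|z|^2 .
\]
\item Outside $\Ball$ we have $a(x)=Ax$ and $\|DF(x)\|\le\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The Hessian of $\varphi(y,\cdot)$ is bounded, which gives the upper bound
and hence $\chi\ge c$. For $|v-v^*|\ge C_0$ the lower bound holds because $G$ is
Lipschitz and $v^*$ is bounded. For $|v-v^*|\le C_0$ and large $|y|$ the Hessian
is at least $I$.

(b) Let $\pi(y)=\nabla G(y+Bv^*(y))$ and $C_G=\sup\|\nabla^2G\|$. Using $v^*(y)$
as a competitor at $y+z$ shows that
\[
f_y(z):=H(y)+\pi(y)^Tz+C_G|z|^2-H(y+z)\ge0 .
\]
Thus $C_G|y|^2-H(y)$ is convex, and its distributional Laplacian is a locally
finite measure $\mu\geq0$. Let
$\mu^*(y)=\sup_{0<s\le2}s^{-n}\mu(\{|y'-y|<s\})$. The function $f_y$ is convex,
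vanishes at $0$, and has Laplacian $\mu(y+\cdot)$. By Green's formula, its mean
over the sphere of radius $t\le2$ about $0$ is
\[
c_n\int_0^ts^{1-n}\mu(\{|y'-y|<s\})\,ds\le C\mu^*(y)t^2 .
\]
By convexity, $f_y(z)$ is at most the mean of $f_y$ over the ball of radius
$|z|$ about $z$. Since $f_y\ge0$, we obtain $f_y(z)\le C\mu^*(y)|z|^2$ for
$|z|\le1$. For $|z|\geq1$ we use that $H$ is Lipschitz and $\pi$ is bounded.
Together,
\[
H(y+z)\ge H(y)+\pi(y)^Tz-C(1+\mu^*(y))|z|^2\qquad\text{for all }z .
\]
On the other hand, $H(y+Bw)\le\varphi(y+Bw,v-w)=\varphi(y,v)-2v^Tw+|w|^2$ for
all $v,w$. As $B^T\pi(y)=-2v^*(y)$, it follows that
\[
\varphi(y,v)-H(y)\ge2(v-v^*(y))^Tw-C(1+\mu^*(y))|w|^2 .
\]
Maximizing over $w$ gives $\chi(x)\le C(1+\mu^*(b(x)))$. The claim follows from
the Hardy--Littlewood maximal inequality for measures, since $b$ is
bi-Lipschitz.

(c) Let $y=b(x)$, $v=v^*(y)$ and $w=v^*(y+z)-v$. Since $v+w$ is optimal at $y+z$
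and $\nabla^2G$ is bounded,
\begin{equation}\label{eq_cross}
\varphi(y,v+w)-\varphi(y,v)\le
\big[\varphi(y,v+w)-\varphi(y,v)\big]-\big[\varphi(y+z,v+w)-\varphi(y+z,v)\big]
\le C|z||w| .
\end{equation}
Hence $|w|\le C\chi(x)|z|$. The Hessian $\mathcal H=2I+B^T\nabla^2G(y+Bv)B$
satisfies $\mathcal H\ge(2/\chi(x))I$. Subtracting the first-order conditions at
$y+z$ and at $y$ gives
\[
|\mathcal Hw+B^T\nabla^2G(y+Bv)z|\le C\chi(x)^2|z|^2 .
\]
So $v^*$ is differentiable at $y$ with remainder at most $C\chi(x)^3|z|^2$. The
map $y\mapsto y+Bv^*(y)$ has the Lipschitz left inverse
$y\mapsto y+\frac12BB^T\nabla G(y)$, so its derivative has a bounded inverse.
Composition with $b$ proves (c).

(d) The formula for $Dv^*$ just obtained shows that $DF(x)\to A_K$ at infinity.
We enlarge $\Ball$ accordingly.
\end{proof}

Let $\Phi_k(x)$ be the solution of $X(k+1)=F(X(k))+W(k)$ with $X(0)=x$. We have
$|F(x)|\le\theta|x|+C$, and the transition density is bounded below on bounded
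sets. By Harris' theorem \cite{HairerMattingly}, this chain has a unique
invariant law $\varrho^s$, and
\begin{equation}\label{eq_erg}
\Big|\E\,g(\Phi_k(x))-\int g\,d\varrho^s\Big|\le C\rho^k(1+|x|^2)
\qquad\text{for all Borel } g \text{ with } |g|\le1+|\cdot|^2 .
\end{equation}
The law $\varrho^s$ has all moments and a positive, continuous, bounded density.
From now on the stationary pair is
\[
X^s(0)\sim\varrho^s,\qquad X^s(k)=\Phi_k(X^s(0)),\qquad U^s(k)=\kappa(X^s(k)).
\]
We take $\F_0$ large enough to carry $X^s(0)$ and an independent standard normal
vector. By \eqref{eq_bell}, the stage cost of this pair is $\ell^s$. With
$\Delta_k:=\Delta(X(k),U(k))$, every solution of \eqref{eq_sys} satisfies
\begin{equation}\label{eq_cost}
J_N(X_0,U)-N\ell^s=\sum_{k<N}\E\Delta_k+\E h(X_0)-\E h(X(N)).
\end{equation}
The last term need not be bounded below. Detectability allows us to remove it.

\begin{lemma}\label{lem_gap}
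Every control satisfies
$c\sum_{k<N}\E\Delta_k\le J_N(X_0,U)-N\ell^s+C(1+\E|X_0|^2)$.
\end{lemma}

\begin{proof}
By detectability there is $S>0$ with $Q+S-A^TSA>0$, see
\cite[Lemma~5.4]{GrueneGuglielmi}. As in \cite[Lemma~6]{Source}, multiplying $S$
by a small positive number gives
$\|x\|_Q^2+\|u\|_R^2+\|x\|_S^2-\|Ax+Bu\|_S^2\ge c(|x|^2+|u|^2)$. Consider one
step $X^+=a(X)+BU+W$ and put $m=\E[|X|^2+|U|^2]$. Since $a(x)-Ax$ and
$q(x)-\|x\|_Q^2$ are bounded,
\begin{equation}\label{eq_det}
\ell(X,U)-\ell^s+\E\|X\|_S^2-\E\|X^+\|_S^2\ge c\,m-C .
\end{equation}
Let $\lambda_0(X)=\max\{-\E h(X),\,\E\|X\|_S^2-C_2\}$ with a large constant
$C_2$. We claim that
\[
\ell(X,U)-\ell^s+\lambda_0(X)-\lambda_0(X^+)\ge c\,\E\Delta(X,U).
\]
If the first entry attains the maximum at $X^+$, this follows from the
definition of $\Delta$. Otherwise $C_2\le\E\|X^+\|_S^2+\E h(X^+)\le C(1+m)$, so
$m$ is large. Then the claim follows from \eqref{eq_det} and
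$\E\Delta\le C(1+m)$. Summing the claim and using $\lambda_0\ge-C_2$ proves the
lemma.
\end{proof}

\subsection{The margin condition}

The next definition quantifies how expensive it is to deviate from the optimal
feedback. Its name refers to the analogous condition in statistical
classification \cite{MammenTsybakov}.

\begin{definition}\label{def_margin}
For $0<p\le2$, the \emph{margin condition} $(M_p)$ holds if there is $C$ such
that, for $X\sim\varrho^s$,
\[
\|w(X)\|_{L^p}^2\le C\,\E\Delta(X,\kappa(X)+w(X))
\qquad\text{for all bounded Borel }w:\R^n\to\R^l .
\]
We call $p\in(0,2]$ \emph{admissible} if $p\neq1$ and $(M_p)$ holds.

The OCP is \emph{regular} if for every $x$ the minimizer in \eqref{eq_bell} is
unique and has a positive definite Hessian. It is \emph{switching} if for some
$x$ the set of minimizers is finite and has at least two elements.
\end{definition}

\begin{lemma}\label{lem_margin}
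\begin{enumerate}[(a)]
\item Every $p<1$ is admissible.
\item If $(M_p)$ holds, then $\|U-\kappa(X)\|_{L^p}^2\le C\,\E\Delta(X,U)$ for
all square integrable pairs $(X,U)$ such that $X$ has a density bounded by
$\sup\gamma$.
\item $(M_2)$ holds if and only if the OCP is regular. In this case $(M_p)$
holds for all $p\le2$.
\item If $p$ is admissible, then, uniformly in $y$ and with $\xi=y+W$,
\begin{gather*}
\E\|DF(\xi)\|^p\le C,\qquad \E|\kappa(\xi+z)-\kappa(\xi)|^p\le C|z|^p,\\
\E|F(\xi+z)-F(\xi)-DF(\xi)z|^p=o(|z|^p)\quad\text{as }z\to0 .
\end{gather*}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) H\"older's inequality gives
$\E|w|^p\le\E(\chi\Delta)^{p/2}\le(\E\chi^{p/(2-p)})^{1-p/2}(\E\Delta)^{p/2}$.
The first factor is finite by Lemma~\ref{lem_reg}(a),(b), because $p/(2-p)<1$.

(b) For $\sigma>0$ let
$m_\sigma(x)=\sup_w\{|w|^p-\sigma\Delta(x,\kappa(x)+w)\}\ge0$. Approximate the
supremum by maxima over finite sets of rational $w$ containing $0$. Then $(M_p)$
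and monotone convergence give
$\int m_\sigma\,d\varrho^s\le\sup_{t\ge0}(t-c\sigma t^{2/p})$. For $p=2$ the
right-hand side vanishes for $\sigma=1/c$. Hence $\chi\le1/c$ almost everywhere,
which proves the claim. For $p<2$ it equals $C\sigma^{-p/(2-p)}$. The density of
$\varrho^s$ is bounded below on $\Ball$, so
\[
\E\big[|U-\kappa(X)|^p;\,X\in\Ball\big]\le\sigma\,\E\Delta(X,U)+C\sigma^{-p/(2-p)} .
\]
We minimize over $\sigma$, and use Lemma~\ref{lem_reg}(a) on $\{X\notin\Ball\}$.

(c) If the OCP is regular, then $\kappa$ is continuous, and $\chi$ is bounded by
compactness and Lemma~\ref{lem_reg}(a). This gives $(M_2)$ and hence $(M_p)$.
Conversely, $(M_2)$ gives $\chi\le C$ almost everywhere. For any $x$ choose
$x_i\to x$ with $\chi(x_i)\le C$ and $\kappa(x_i)\to u_0$. In the limit,
$\Delta(x,u)\ge|u-u_0|^2/C$ for all $u$. So the minimizer is unique and
nondegenerate.

(d) Outside $\Ball$ the estimates hold pointwise by Lemma~\ref{lem_reg}(a),(c).
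It remains to prove them for Lebesgue integrals over $\Ball$. For $p<1$ they
follow from Lemma~\ref{lem_reg}(b),(c) and dominated convergence. For $p>1$ take
$w(x)=v^*(b(x+z))-v^*(b(x))$. By \eqref{eq_cross} and $(M_p)$,
\[
\|w\|_{L^p(\varrho^s)}^2\le C|z|\,\|w\|_{L^1(\varrho^s)}
\le C|z|\,\|w\|_{L^p(\varrho^s)} .
\]
So the difference quotients of $\kappa$ and $F$ are bounded in
$L^p_{\rm loc}$. As $p>1$, both maps belong to $W^{1,p}_{\rm loc}$, and the
three estimates follow.
\end{proof}

In a switching problem, large deviations from $\kappa$ are cheap on a thin set.
The following lemma shows in particular that $(M_p)$ then fails for all $p>1$.

\begin{lemma}\label{lem_switch}
Let the OCP be switching. There is $d_0>0$ such that for all small $s>0$ there
are a Borel set $Z\subset\Ball$ with $\vol Z=s$ and a Borel function $w$,
vanishing outside $Z$, with
\[
|w|\le C,\qquad|Bw|\ge d_0,\qquad\Delta(x,\kappa(x)+w(x))\le Cs\qquad\text{on }Z .
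\]
\end{lemma}

\begin{proof}
Let $v_1,\dots,v_m$, $m\ge2$, be the minimizers of $\varphi(y_0,\cdot)$. The
points $Bv_i$ are distinct because $2v_i=-B^T\nabla G(y_0+Bv_i)$. Choose closed
balls $O_i$ around the $v_i$ such that the sets $BO_i$ have mutual distance at
least $d_0>0$. For $y$ in a small open ball $O$ around $y_0$, all minimizers lie
in $\bigcup_iO_i$. Define the Lipschitz function
\[
f(y)=\min_{v\in O_1}\varphi(y,v)-\min_{i\ge2}\min_{v\in O_i}\varphi(y,v).
\]
After relabeling, there is $e$ with $e^Tv_1>e^Tv_i$ for all $i\ge2$. If $v$ is a
minimizer at $y_0+tBe$, then $v'=v+te$ minimizes $\varphi(y_0,v')-2te^Tv'$.
Hence $te^Tv'\ge te^Tv_i$ for all $i$. For small $t>0$ all minimizers therefore
lie in $O_1$, and for small $t<0$ none does. So $f$ takes both signs in $O$.

Consider parallel segments joining a small ball on which $f\le-c$ to one on
which $f\ge c$. By Fubini's theorem, $\vol\{y\in O\mid|f(y)|\le t\}\ge ct$ for
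small $t$. At each such $y$ there is a rational $v$, lying in a different ball
$O_i$ than $v^*(y)$, with $\varphi(y,v)-H(y)\le2t$. Take $t=Cs$, let $Z$ be a
subset of volume $s$ of the preimage of this set under $b$, and put $w=v-v^*$ on
$Z$. For small $s$, Lemma~\ref{lem_reg}(a) gives $Z\subset\Ball$.
\end{proof}

\subsection{Contraction and separation of closed-loop trajectories}

The derivative $DF$ exists almost everywhere, and $\log^+\|DF^{\pm1}\|$ is
$\varrho^s$-integrable by Lemma~\ref{lem_reg}. Let $D_k$ be the product
$DF(X^s(k-1))\cdots DF(X^s(0))$. The top Lyapunov exponent and the moment
Lyapunov exponents are
\[
\ltop:=\lim_{k\to\infty}\frac1k\E\log\|D_k\|,\qquad
\Lambda(p):=\limsup_{k\to\infty}\frac1k\log\E\|D_k\|^p\in(-\infty,\infty].
\]
The function $\Lambda$ is convex on $[0,\infty)$, with $\Lambda(0)=0$ and
$\Lambda(p)\ge p\ltop$.

It is convenient to record the state before the noise is added. With i.i.d.\
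copies $W'(k)$ of $W$ let
\[
\xi(k)=\eta(k)+W'(k),\qquad\eta(k+1)=F(\xi(k)),\qquad
\zeta(k+1)=F(\xi(k)+\zeta(k))-F(\xi(k)).
\]
Thus $\zeta$ is the difference of two closed-loop trajectories with the same
noise. We write $\E_y$ if $\eta(0)=y$, $\E_{y,z}$ if in addition $\zeta(0)=z$,
and $\E^x$ if $\xi(0)=x$. Under these expectations $D_k$ is formed along $\xi$.
Both $(\eta(k),\zeta(k))$ and $(\eta(k),D_kz)$ are Markov chains.

A subspace $\V$ is \emph{invariant} if $DF(x)\V\subset\V$ for almost all $x$. We
put
\[
s_k^\V:=\sup_y\E_y\|D_k|_\V\|^p,\qquad s_k:=s_k^{\R^n}.
\]
For admissible $p$ these numbers are finite and submultiplicative in $k$.

\begin{lemma}\label{lem_lin}
Let $p$ be admissible.
\begin{enumerate}[(a)]
\item $\limsup_{|y|\to\infty}\E_y\|D_k\|^p\le\theta^{kp}$ for every $k$.
\item If $\V$ is invariant and $Z\subset\Ball$ is a Borel set with
$\vol(\Ball\setminus Z)$ sufficiently small, then
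$s_k^\V\le\rho\,s_{k-1}^\V+C\int_Z\E^x\|D_k|_\V\|^p\,dx$ for all $k\geq1$.
\item $\Lambda(p)<0$ holds if and only if $\int_\Ball\E^x\|D_k\|^pdx\to0$, and
if and only if $s_k\to0$ exponentially.
\end{enumerate}
Moreover, $\ltop<0$ holds if and only if $\Lambda(p)<0$ for some $p\in(0,1)$.
\end{lemma}

\begin{proof}
For (a), condition on $\xi(0)$ and use induction, noting that
$\int_{\{|x|\le r\}}\|DF(x)\|^p\gamma(x-y)\,dx\to0$ as $|y|\to\infty$ for every
$r$, and that $|F(x)|\to\infty$ as $|x|\to\infty$. For (b), the event
$\xi(0)\in Z$ contributes at most the integral term. Its complement contributes
at most
\[
s_{k-1}^\V\Big(\theta^p+\sup\gamma\int_{\Ball\setminus Z}\|DF\|^pdx\Big).
\]
For (c), we have $c\int_\Ball\E^x\|D_k\|^pdx\le\E\|D_k\|^p\le s_k$. If the
integral tends to zero, then $s_k\to0$ by (b), and submultiplicativity makes the
decay exponential.

In the last claim one implication follows from $\Lambda(p)\ge p\ltop$. For the
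other, choose $m$ with $\E\log\|D_m\|<0$. The function $f(y)=\E_y\log\|D_m\|$ is
bounded. By (a) with $p=\frac12$ and Jensen's inequality, $f\le-c$ outside some
ball. For $y$ in this ball, \eqref{eq_erg} gives
$\E_y\sum_{i<j}f(\eta(im))\le C-cj$. By stopping at the first $i$ for which
$\eta(im)$ is in the ball, we get such a bound for all $y$. Hence
$\sup_y\E_y\log\|D_k\|\le-1$ for some $k=jm$.

For this $k$, $\log\|D_k\|$ is bounded below and $\E_y\|D_k\|^{1/2}$ is bounded.
Taylor's formula gives $\sup_y\E_y\|D_k\|^p\le1-p+Cp^2$ for $p\le\frac14$. This
is less than one for small $p$, and (c) applies.
\end{proof}

The next two lemmas pass from the linearization to the nonlinear closed loop.

\begin{lemma}\label{lem_contr}
If $p$ is admissible and $\Lambda(p)<0$, then
$\sum_{k\ge0}\E_{y,z}|\zeta(k)|^p\le C|z|^p$ for all $y,z$.
\end{lemma}

\begin{proof}
Let $\phi(y,z)=\sum_{k\geq0}\E_y|D_kz|^p$. By Lemma~\ref{lem_lin}(c),
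$|z|^p\le\phi(y,z)\le C_\phi|z|^p$. Moreover,
$\E_y\phi(\eta(1),D_1z)=\phi(y,z)-|z|^p$. Inequality \eqref{eq_tri} with
$t=1/(4C_\phi)$ and Lemma~\ref{lem_margin}(d) give $\eps_0>0$ such that
\[
\E_{y,z}\phi(\eta(1),\zeta(1))\le(1+t)\big(\phi(y,z)-|z|^p\big)+o(|z|^p)
\le\phi(y,z)-\tfrac12|z|^p\qquad\text{for }|z|\le\eps_0 .
\]
Therefore $\phi_1=\min\{\phi,\eps_0^p\}$, evaluated along $(\eta,\zeta)$, is a
supermartingale. From states with $\phi\le\eps_0^p$ its expectation decreases in
one step by the factor $1-1/(2C_\phi)$.

Since $F(x)-A_Kx$ is bounded, there is $\bar r$ with
\begin{equation}\label{eq_absorb}
|\zeta(k+1)|\le\theta\max\{|\zeta(k)|,\bar r\}.
\end{equation}
Let $|z|\le\bar r$. Whatever $\eta(k)$ is, the event
$\dist(\xi(k),\Ball)>\bar r$ has conditional probability at least $c$, and on it
$|\zeta(k+1)|\le\theta|\zeta(k)|$. Hence there is $m$ such that
$\phi(\eta(m),\zeta(m))\le\eps_0^p/2$ with probability at least $c^m$. This
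gives a strict decrease from states with $\phi>\eps_0^p$ as well, so that
\[
\E_{y,z}\phi_1(\eta(m),\zeta(m))\le\rho\,\phi_1(y,z)\qquad\text{for all }y
\text{ and }|z|\le\bar r .
\]
On this set $\phi_1$ is comparable to $|z|^p$, which proves the claim for
$|z|\le\bar r$. Larger $z$ contract geometrically by \eqref{eq_absorb} until
they enter this set.
\end{proof}

\begin{lemma}\label{lem_sep}
Let $p$ be admissible, $\Lambda(p)>0$ and $r_0>0$. There are a unit vector $e$
and $\eps_1>0$ such that for all $|y|\le r_0$ and all small $r>0$
\[
\Prob_{y,re}\big(|\zeta(k)|>\eps_1\text{ for some }k\le C\log(1/r)\big)\ge c\,r^p .
\]
\end{lemma}

\begin{proof}
We first find a set of directions in which growth can be repeated.

\emph{Step 1.} Fix $0<\beta<\Lambda(p)$ and let
$\sigma(x,z)=\sum_{k\ge0}e^{-\beta k}\E^x|D_kz|^p$. By \eqref{eq_tri},
\[
\V=\{z\mid\sigma(x,z)<\infty\text{ for almost all }x\}
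\]
is a subspace. It is invariant, because $\gamma>0$ and
\[
\sigma(x,z)=|z|^p+e^{-\beta}\int\sigma(x',DF(x)z)\,\gamma(x'-F(x))\,dx' .
\]
Apply Lemma~\ref{lem_lin}(b) with a set $Z$ on which $\sigma(\cdot,z)$ is
bounded for all $z$ in a basis of $\V$. This gives
$\sum_ke^{-\beta k}s_k^\V<\infty$. As $\beta<\Lambda(p)$, we have $\V\neq\R^n$.
Let $e$ be a unit vector orthogonal to $\V$.

Choose $m$ with $s_m^\V\le e^{\beta m}/8$ and $\theta^{mp}<e^{\beta m}/2$. By
\eqref{eq_tri} and Lemma~\ref{lem_lin}(a), there are $r_1>r_0$ and
$\alpha\in(0,1)$ such that
\begin{equation}\label{eq_bad}
\E_y|D_mz|^p\le\tfrac12e^{\beta m}|z|^p\qquad\text{outside }\
\G:=\{(y,z)\mid|y|<r_1,\ \dist(z,\V)>\alpha|z|\}.
\end{equation}

\emph{Step 2.} Let $(y,z)$ be in the closure of $\G$ with $|z|=1$. Put
\[
f_j=\E_y|D_{jm}z|^p,\qquad
g_j=\E_y\big[|D_{jm}z|^p;\,(\eta(jm),D_{jm}z)\in\G\big].
\]
Since $z\notin\V$ and $\E_y|D_{jm+i}z|^p\le s_if_j$, we have
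$\sum_je^{-\beta jm}f_j=\infty$. By \eqref{eq_bad},
$f_{j+1}\le\frac12e^{\beta m}f_j+s_mg_j$. Hence the sequence $g_j$ is unbounded,
and $g_j>2$ for some $j\ge1$.

Let $\zeta(0)=tz'$ with $z'\to z$ and $t\downarrow0$. Along almost every path
$\xi$ we have $\zeta(jm)/t\to D_{jm}z$. The set $\G$ is open and invariant under
positive scaling of $z$, and the density $\gamma(x-y')$ of $\xi(0)$ is
continuous in $y'$. By Fatou's lemma,
\[
\E_{y',tz'}\big[|\zeta(jm)|^p;\,(\eta(jm),\zeta(jm))\in\G\big]\ge2t^p
\]
for all $(y',z')$ near $(y,z)$ and all small $t>0$. By compactness there are
$\eps_1\in(0,\bar r)$ and $T_0\in\N$ such that every $(y,z)\in\G$ with
$|z|\le\eps_1$ admits $k\in\{1,\dots,T_0\}$ with
\begin{equation}\label{eq_double}
\E_{y,z}\big[|\zeta(k)|^p;\,(\eta(k),\zeta(k))\in\G\big]\ge2|z|^p .
\end{equation}

\emph{Step 3.} Let $\pi_i(y,z)$ be the probability that $|\zeta(k)|>\eps_1$ for
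some $k\le iT_0$. We claim that
\[
\pi_i(y,z)\ge\bar r^{\,-p}\big(|z|^p-2^{-i}\eps_1^p\big)
\qquad\text{for }(y,z)\in\G,\ |z|\le\bar r .
\]
This is clear if $|z|>\eps_1$ or $i=0$. Suppose it holds for $i$, and let
$|z|\le\eps_1$. The Markov property, \eqref{eq_absorb} and \eqref{eq_double}
give $\pi_{i+1}(y,z)\ge2\bar r^{\,-p}(|z|^p-2^{-i-1}\eps_1^p)$. As
$\pi_{i+1}\ge0$, the claim holds for $i+1$. Finally, take $z=re$ and the least
$i$ with $2^{-i}\eps_1^p\le r^p/2$.
\end{proof}

\section{STOCHASTIC DISSIPATIVITY AND TURNPIKE}\label{sec_main}

\subsection{Characterization of dissipativity}

We begin with the estimate behind all upper bounds. It controls the distance to
the stationary pair by the gaps.

\begin{lemma}\label{lem_iss}
Let $p$ be admissible and $\Lambda(p)<0$. For every solution of \eqref{eq_sys}
there are numbers $\psi_k\ge0$, $k\ge1$, such that
\begin{equation}\label{eq_iss}
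\psi_{k+1}\le\rho\,\psi_k+C(\E\Delta_k)^{p/2},\qquad
d_p(k)^p\le C\psi_k+C(\E\Delta_k)^{p/2},
\end{equation}
and $d_p(0)^2+\psi_1^{2/p}\le C(1+\E|X_0|^2+\E\Delta_0)$.
\end{lemma}

\begin{proof}
Define
\[
\Psi(y,y')=\sum_{k\ge0}\E|\Phi_k(y+W)-\Phi_k(y'+W)|^p .
\]
By Lemma~\ref{lem_contr}, $|y-y'|^p\le\Psi(y,y')\le C|y-y'|^p$. By the Markov
property and \eqref{eq_tri},
\begin{gather*}
\E\Psi(F(y+W),F(y'+W))=\Psi(y,y')-|y-y'|^p,\\
\Psi(y,y'+z)\le(1+t)\Psi(y,y')+C(1+1/t)|z|^p .
\end{gather*}
For $k\ge1$ write $X(k)=Y(k)+W(k-1)$ and $X^s(k)=Y^s(k)+W(k-1)$. The pair
$(Y^s(k),Y(k))$ is independent of $W(k-1)$. In particular, $X(k)$ has a density
bounded by $\sup\gamma$. With $V(k)=U(k)-\kappa(X(k))$ we have
$Y(k+1)=F(X(k))+BV(k)$, and Lemma~\ref{lem_margin}(b) gives
$\E|V(k)|^p\le C(\E\Delta_k)^{p/2}$.

Put $\psi_k=\E\Psi(Y^s(k),Y(k))$. The properties of $\Psi$, with small $t$, give
the first inequality in \eqref{eq_iss}. By Lemma~\ref{lem_margin}(d),
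\[
\E|\kappa(X(k))-\kappa(X^s(k))|^p\le C\,\E|X(k)-X^s(k)|^p\le C\psi_k,
\]
which gives the second. The initial estimate follows from the linear growth of
$\kappa$ and $F$ and from $|V(0)|^2\le C_0^2+2\Delta_0$.
\end{proof}

All lower bounds come from one construction. Fix $X_0$, and enlarge $C_0$ so
that it bounds the functions $w$ of Lemma~\ref{lem_switch}. We use only controls
with $|U(k)-\kappa(X(k))|\le C_0$. For these, $\E|X(k)|^2\le C$, so that
\eqref{eq_cost} gives
\begin{equation}\label{eq_tame}
J_N(X_0,U)\le N\ell^s+\sum_{k<N}\E\Delta_k+C .
\end{equation}
Furthermore, for $k\ge1$ the density of $X(k)$ is bounded above, and it is
bounded below on each bounded set. These bounds are uniform in $k$ and in the
control.

\medskip\noindent\textbf{Block construction.}
Apply $\kappa$ at time $0$, and divide the following times into blocks of length
$T$. Once the control on the earlier blocks is fixed, consider two continuations
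on the next block: the feedback $\kappa$, and a perturbation of it which we call
the \emph{trial}. Whenever the two differ by more than $2\eps$, at least one of
them differs from the stationary pair by more than $\eps$. By \eqref{eq_tri},
the same holds for $L^p$ distances up to a constant factor. Hence one
continuation is far from the stationary pair at no fewer than half of the
instants at which the two are far apart. This also holds for expected numbers of
instants. We select that continuation and pass to the next block. The selection
is deterministic, and the solution need not return to $X^s$ between blocks.

\medskip
The following trial creates a prescribed small displacement.

\begin{lemma}\label{lem_steer}
There is $r_0$ such that for each small $z\in\R^n$ there is a trial with total
gap at most $C|z|^2$ that applies $\kappa$ after its first $n$ steps and has the
following property. On an event of probability at least $c$, which is determined
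before the $n$-th noise value $W$ of the block is drawn, the two continuations
are after $n$ steps at $y+W$ and $y+z+W$, where $|y|\le r_0$.
\end{lemma}

\begin{proof}
By controllability there are $w_0,\dots,w_{n-1}$ with $|w_j|\le C|z|$ and
$\sum_jA^{n-1-j}Bw_j=z$. Fix a ball $O$ with $\dist(O,\Ball)>1$. Let $\xi(j)$ be
the unperturbed continuation, with time counted from the start of the block. At
step $j<n$ the trial applies $\kappa(\xi(j))+w_j$ if
$\xi(0),\dots,\xi(j)\in O$. In all other cases it applies $\kappa$ to its own
state.

While the first rule is used, both states are outside $\Ball$, and their
difference obeys $z_{j+1}=Az_j+Bw_j$ with $z_0=0$. By
Lemma~\ref{lem_reg}(a),(c), each gap is at most $C|z|^2$. The event
$\xi(0),\dots,\xi(n-1)\in O$ has probability at least $c$. On it, $z_n=z$ and
$y=F(\xi(n-1))$ is bounded.
\end{proof}

\begin{thm}\label{thm_diss}
Let Assumption~\ref{ass} hold and let $0<p\le2$, $p\ne1$. The following are
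equivalent.
\begin{enumerate}[(i)]
\item The OCP is $p$-dissipative.
\item The OCP has the $p$-turnpike property.
\item $\Lambda(p)<0$, and the margin condition $(M_p)$ holds.
\end{enumerate}
For $p<1$, condition (iii) reduces to $\Lambda(p)<0$. For $p=2$, it says that
the OCP is regular and $\Lambda(2)<0$.
\end{thm}

\begin{proof}
(iii)$\Rightarrow$(i). By convexity of $t\mapsto t^{2/p}$, \eqref{eq_iss} gives
$\psi_{k+1}^{2/p}\le\rho\,\psi_k^{2/p}+C\,\E\Delta_k$. Summing and using
Lemmas~\ref{lem_iss} and~\ref{lem_gap}, we obtain
\[
c\sum_{k<N}d_p(k)^2\le J_N(X_0,U)-N\ell^s+C(1+\E|X_0|^2).
\]
The same estimate holds, with the same constants, from any initial time. Hence
the available storage \cite{Willems}
\[
\lambda(k,X):=\sup_{N\ge k,\ U(\cdot)}\ \sum_{j=k}^{N-1}
\big(c\,d_p(j)^2-\ell(X(j),U(j))+\ell^s\big),\qquad X(k)=X,
\]
satisfies $0\le\lambda(k,X)\le C(1+\E|X|^2)$. Splitting off the first summand
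gives \eqref{eq_diss}.

(i)$\Rightarrow$(ii). Summing \eqref{eq_diss} gives
$c\sum_{k<N}d_p(k)^2\le\delta+\lambda(0,X_0)-\inf\lambda$, which implies
\eqref{eq_tp}.

(ii)$\Rightarrow$(iii). We first prove $(M_p)$. By Lemma~\ref{lem_reg}(a), it
suffices to show $I_1\le CI_2$, where
\[
I_1=\Big(\int_\Ball|w|^pdx\Big)^{2/p},\qquad
I_2=\int_\Ball\Delta(x,\kappa(x)+w(x))\,dx,
\]
for all Borel $w$ supported in $\Ball$ with $|w|\le C_0$ and $I_1>0$. Use $M$
blocks of length one with the trial $\kappa+w$. The total expected gap is at
most $CMI_2$, and $d_p(k)^2>cI_1$ holds in every block. So \eqref{eq_tp} and
\eqref{eq_tame} give $M\le C(1+MI_2)/I_1$. Letting $M\to\infty$ proves $(M_p)$.
Thus $p$ is admissible.

Now suppose that $\Lambda(p)\ge0$. By Lemma~\ref{lem_lin}(c), there are a unit
vector $e$ and $c_1>0$ such that $\int_\Ball\E^x|D_ke|^pdx>c_1$ for infinitely
many $k$. Fix $m$ such indices. By Fatou's lemma, for small $r>0$ and
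$\zeta(0)=re$, all of them satisfy $\int_\Ball\E^x|\zeta(k)|^pdx\ge c_1r^p$.

Use $M$ sufficiently long blocks with the trial of Lemma~\ref{lem_steer} for
$z=re$. The density of $y+W$ is bounded below on $\Ball$ for $|y|\le r_0$. So in
every block the two continuations have $L^p$ distance at least $cr$ at $m$
instants. The selected control has $d_p(k)^2>cr^2$ at no fewer than $Mm/2$
instants, and its total gap is at most $CMr^2$. Hence
\[
Mm/2\le C(1+Mr^2)/r^2,
\]
with $C$ independent of $m$, $r$ and $M$. Letting $M\to\infty$ gives $m\le2C$.
This is a contradiction, since $m$ was arbitrary.

The last two statements follow from Lemma~\ref{lem_margin}(a),(c).
\end{proof}

\subsection{Optimal solutions}

Along optimal solutions the gaps are exponentially small away from the end of
the horizon. We show this by applying the weighted contraction argument of
\cite{HairerMattingly} to value iteration.

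\begin{lemma}\label{lem_vi}
Let $\E|X_0|^4<\infty$. Optimal solutions of \eqref{eq_ocp} exist, and each of
them satisfies $\E|X(k)|^4+\E|U(k)|^4\le C$ and $\E\Delta_k\le C\rho^{N-k}$ for
all $k<N$.
\end{lemma}

\begin{proof}
Let $V_j(x)$ be the optimal value for horizon $j$ and initial state $x$. Let
$P_j$ be the Riccati iterates with $P_0=0$, so that $P_j\to P$. Write
$V_j(x)=\|x\|_{P_j}^2+g_j(x)$. As in \eqref{eq_square}, dynamic programming
gives
\[
g_{j+1}(x)=\tr(P_j\Sigma_W)+\hat q_j(x)
+\min_v\big\{\|v\|_{R+B^TP_jB}^2+\bar g_j(b_j(x)+Bv)\big\}.
\]
Here $\hat q_j$ and $b_j(x)-A_jx$ are bounded uniformly in $j$, for matrices
$A_j\to A_K$. Each $g_j$ is bounded and continuous, so minimizers exist. A
control is optimal exactly if it almost surely uses minimizers.

Choose $j_0$ with $\|A_j\|\le\theta$ for $j\ge j_0$. Step~1 of the proof of
Lemma~\ref{lem_bell} applies uniformly for $j\geq j_0$, so all $g_j$ belong to
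one set $\mathcal S$. Hence the minimizers $v$ are uniformly bounded. Let
$u_j(x)$ be any corresponding control value and $F_j(x)=a(x)+Bu_j(x)$. Then
$|u_j(x)|\le C(1+|x|)$ for all $j$, and $|F_j(x)|\le\theta|x|+C$ for $j\ge j_0$.
This proves the moment bounds.

The functions $f_j=V_j-h-j\ell^s$ satisfy
\begin{equation}\label{eq_vi}
\bar f_j(F_j(x))\le\Delta(x,u_j(x))+\bar f_j(F_j(x))=f_{j+1}(x)\le\bar f_j(F(x)).
\end{equation}
For $\beta'>0$ let $L_j<\infty$ be the least constant with
$|f_j(x)-f_j(x')|\le L_j(1+\beta's)$ for all $x,x'$, where $s=|x|^2+|x'|^2$. For
$j\ge j_0$, a maximal coupling gives
\[
\bar f_j(F(x))-\bar f_j(F_j(x'))
\le L_j\big[\tau(C+C\sqrt s)+\beta'(\theta s+C_3)\big].
\]
As in Step~1 of Lemma~\ref{lem_bell}, the bracket is at most
$1+\beta's-\beta'C_3$ for small $\beta'$. It is also at most
$1+\beta'(\theta s+C_3)$. Hence it is at most $\rho(1+\beta's)$ for all $s\ge0$.
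By \eqref{eq_vi}, $L_{j+1}\le\rho L_j$. Taking $x'=x$ and using \eqref{eq_vi}
again gives $\Delta(x,u_j(x))\le C\rho^j(1+|x|^2)$. After increasing $C$, this
also holds for $j<j_0$. The lemma follows with $j=N-k-1$.
\end{proof}

The proof also shows that $h(x)-h(0)=\lim_j(V_j(x)-V_j(0))$. So $\Delta$,
$\ltop$ and $\Lambda$ are determined by the OCP.

\begin{thm}\label{thm_exp}
Under Assumption~\ref{ass} the following are equivalent.
\begin{enumerate}[(i)]
\item $\ltop<0$.
\item The OCP is $p$-dissipative for some $p\in(0,2]$.
\item For every $X_0$ with $\E|X_0|^4<\infty$ there are $C,\mu>0$ such that, for
all $N$, every optimal solution of \eqref{eq_ocp} satisfies
\[
\E|X(k)-X^s(k)|^2+\E|U(k)-U^s(k)|^2\le C\big(e^{-\mu k}+e^{-\mu(N-k)}\big),
\qquad0\le k<N .
\]
\end{enumerate}
\end{thm}

\begin{proof}
Since $p$-dissipativity is inherited by smaller $p$, the equivalence of (i) and
(ii) follows from Theorem~\ref{thm_diss} and Lemma~\ref{lem_lin}.

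(i)$\Rightarrow$(iii). Choose $p<1$ with $\Lambda(p)<0$. Lemmas~\ref{lem_iss}
and~\ref{lem_vi} give $d_p(k)^p\le C(\rho^k+\rho^{N-k})$. Interpolation between
$L^p$ and $L^4$ yields (iii).

(iii)$\Rightarrow$(i). We use a stable manifold argument in the spirit of
\cite{Ruelle}. Since $F$ need not be smooth, we give it in full.

\emph{Step 1.} Let $X_0$ be standard normal and independent of $X^s(0)$. If
$\chi(x)<\infty$, then $x_i\to x$ and $\Delta(x_i,u_i)\to0$ imply
$u_i\to\kappa(x)$. By Lemma~\ref{lem_vi} and induction over $k$, the optimal
states at time $k$ therefore converge in probability to $\Phi_k(X_0)$ as
$N\to\infty$. Fatou's lemma gives $\E|\Phi_k(X_0)-X^s(k)|^2\le Ce^{-\mu k}$. Put
$\nu=\mu/4$. Then $\sum_ke^{2\nu k}|\Phi_k(X_0)-X^s(k)|^2$ has finite
expectation. By Fubini's theorem, almost surely
\begin{equation}\label{eq_sync}
\sup_ke^{\nu k}|\Phi_k(x)-X^s(k)|<\infty\qquad\text{for almost all }x .
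\end{equation}

\emph{Step 2.} Put $\eps=\nu/20$ and $\Gamma_k=DF(\Phi_k(x_0))$. We claim that
almost surely, for almost all $x_0$, there are $C$ and a vector $\omega_0\neq0$
such that $\omega_k=(\Gamma_{k-1}\cdots\Gamma_0)^{-T}\omega_0$ satisfies, for
all $k\ge j\geq0$,
\begin{equation}\label{eq_osel}
\begin{gathered}
\chi(\Phi_k(x_0))\le Ce^{\eps k},\qquad
C^{-1}e^{-\eps k}\le e^{\ltop k}|\omega_k|\le Ce^{\eps k},\\
\|\Gamma_{k-1}\cdots\Gamma_j\|\le Ce^{\eps j}e^{(\ltop+\eps)(k-j)} .
\end{gathered}
\end{equation}
As $\varrho^s$ has a positive density, it suffices to check this along the
ergodic process $X^s$. The first bound holds because $\log\chi$ is integrable.
The second follows from Oseledets' theorem \cite{ArnoldBook} for the matrices
$\Gamma_k^{-T}$, whose smallest Lyapunov exponent is $-\ltop$. For the third,
the sequence
\[
\Theta_j=\log\sup_{k\ge j}e^{-(\ltop+\eps)(k-j)}\|\Gamma_{k-1}\cdots\Gamma_j\|
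\]
is finite and stationary, and its increments are integrable. By the ergodic
theorem $\Theta_j/j$ converges almost surely, and by stationarity the limit is
zero.

\emph{Step 3.} Fix a realization with \eqref{eq_sync} and \eqref{eq_osel}. Let
$Z$ be a set of positive volume on which the supremum in \eqref{eq_sync} is
bounded. Let $x_0\in Z$ be a Lebesgue density point of $Z$ that satisfies
\eqref{eq_osel}. For $x\in Z$ put $z_k=\Phi_k(x)-\Phi_k(x_0)$. Uniformly in
$x\in Z$ we have $|z_k|\le Ce^{-\nu k}$ and, by Lemma~\ref{lem_reg}(c),
\[
z_{k+1}=\Gamma_kz_k+r_k,\qquad|r_k|\le Ce^{-\nu k/2}|z_k| .
\]
Variation of constants and the discrete Gronwall inequality give
$|z_k|\le Ce^{\eps j}e^{(\ltop+\eps)(k-j)}|z_j|$ for $k\ge j$.

Suppose that $\ltop\ge0$. Then $\omega_k^Tz_k\to0$. Since
$\omega_{k+1}^Tz_{k+1}=\omega_k^Tz_k+\omega_{k+1}^Tr_k$, we obtain
\[
|\omega_j^Tz_j|\le\sum_{k\ge j}|\omega_{k+1}||r_k|
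\le Ce^{-\ltop j}|z_j|\sum_{k\ge j}e^{(2\eps-\nu/2)k}
\le Ce^{(3\eps-\nu/2)j}|\omega_j||z_j| .
\]
Fix $j$ so large that $|\omega_j^Tz_j|\le\frac12|\omega_j||z_j|$ for all
$x\in Z$. The map $\Phi_j$ has an invertible derivative at $x_0$. As $x_0$ is a
density point, it is a limit of points of $Z$ whose directions from $x_0$
converge to that of $D\Phi_j(x_0)^{-1}\omega_j$. Along these points the
direction of $z_j$ converges to that of $\omega_j$, a contradiction.
\end{proof}

\subsection{Time spent away from the turnpike}

Estimate \eqref{eq_tp} counts the instants at which a deviation is likely. A
single realization, such as the one tabulated in \cite[Table~I]{Source}, shows
instead the instants at which a deviation occurs. Fix $X_0$ and $\delta>0$ with
$\delta>\E h(X_0)-\E h(X^s(0))$. For $X_0=X^s(0)$ every $\delta>0$ is allowed.
Define
\[
\mathcal E_N(\eps):=\sup\Big\{\E\,\#\{k<N\mid|X(k)-X^s(k)|>\eps\}\ \Big|\
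J_N(X_0,U)\le N\ell^s+\delta\Big\}.
\]
By \eqref{eq_erg} and \eqref{eq_cost}, the feedback $\kappa$ meets the cost
constraint for all large $N$. Further, let
$p_\Lambda:=\sup\{p>0\mid\Lambda(p)<0\}$, with $\sup\emptyset=0$.

\begin{thm}\label{thm_exc}
Under Assumption~\ref{ass} the following statements hold.
\begin{enumerate}[(a)]
\item If the OCP is $p$-dissipative, then
$\mathcal E_N(\eps)\le C\eps^{-p}N^{1-p/2}$.
\item If $p$ is admissible and $\Lambda(p)>0$, then
$\mathcal E_N(\eps)\ge cN^{1-p/2}/\log N$ for all small $\eps$ and all large
$N$.
\item If the OCP is switching, then $\mathcal E_N(\eps)\ge c\sqrt N$ for all
small $\eps$ and all large $N$.
\item Let $\ltop\neq0$ and let the OCP be regular or switching. Put
$p_*=\min\{p_\Lambda,2\}$ in the regular case and $p_*=\min\{p_\Lambda,1\}$ in
the switching case. Then
\[
\lim_{\eps\to0}\liminf_{N\to\infty}\frac{\log(1+\mathcal E_N(\eps))}{\log N}
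=\lim_{\eps\to0}\limsup_{N\to\infty}\frac{\log(1+\mathcal E_N(\eps))}{\log N}
=1-\frac{p_*}2 .
\]
\end{enumerate}
\end{thm}

\begin{proof}
(a) Dissipativity gives $\sum_{k<N}d_p(k)^2\le C$. By the inequalities of Markov
and H\"older, the expected count is at most
$\eps^{-p}\sum_{k<N}d_p(k)^p\le C\eps^{-p}N^{1-p/2}$.

For (b) and (c) we use the block construction on the first half of the horizon
and apply $\kappa$ afterwards. By \eqref{eq_erg} and \eqref{eq_cost},
\[
J_N(X_0,U)-N\ell^s=\sum_{k<N}\E\Delta_k+\E h(X_0)-\E h(X^s(0))+o(1).
\]
So the cost constraint holds for large $N$ if the total expected gap is below a
sufficiently small constant.

(b) Take $r_0$ from Lemma~\ref{lem_steer}, $e$ and $\eps_1$ from
Lemma~\ref{lem_sep}, and $r=N^{-1/2}$. Use blocks of length
$T=\lceil C\log N\rceil$ with the trial for $z=re$. In each block the two
continuations separate by more than $\eps_1$ with probability at least $cr^p$.
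The total gap is at most $Cr^2N/T$, which tends to zero. For $\eps\le\eps_1/2$
the expected count is at least $cr^pN/T$.

(c) Use blocks of length one with the trial $\kappa+w$ from
Lemma~\ref{lem_switch}, where $s=\sigma N^{-1/2}$. In each block the successor
states differ by at least $d_0$ with probability at least $cs$, and the expected
gap is at most $Cs^2$. The total expected gap is at most $C\sigma^2$. For
$\eps<d_0/2$ the expected count is at least $c\sigma\sqrt N$. It remains to fix
a small $\sigma$.

(d) By convexity, $\Lambda<0$ on $(0,p_\Lambda)$. Moreover, $\Lambda>0$ on
$(p_\Lambda,\infty)$. For $\ltop>0$ this follows from $\Lambda(p)\ge p\ltop$.
For $\ltop<0$ it follows from convexity, because $\Lambda$ takes a negative
value by Lemma~\ref{lem_lin}.

The upper bound is trivial if $p_*=0$. Otherwise we apply
Theorem~\ref{thm_diss} and (a) with $p\uparrow p_*$, $p\neq1$. These $p$ are
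admissible by Lemma~\ref{lem_margin}. The lower bound follows from (b) with
$p\downarrow p_\Lambda$ if the OCP is regular with $p_\Lambda<2$, or switching
with $p_\Lambda<1$. In the remaining switching cases it follows from (c), and in
the remaining regular cases it is trivial.
\end{proof}

In dimension one, no exponent has to be computed for the following conclusions.

\begin{cor}\label{cor}
Let Assumption~\ref{ass} hold with $n=1$. Then the OCP is $p$-dissipative for
every $p<1$, it has the exponential turnpike property of
Theorem~\ref{thm_exp}(iii), and $\mathcal E_N(\eps)\le N^{1/2+o(1)}$ for every
$\eps>0$. If $\kappa$ is discontinuous, then $\mathcal E_N(\eps)\ge c\sqrt N$
for all small $\eps$ and large $N$, and the OCP is not $p$-dissipative for any
$p>1$.
\end{cor}

\begin{proof}
The point $y+Bv^*(y)$ minimizes $|y'-y|^2/\|B\|^2+G(y')$ over $y'$, so it is
nondecreasing in $y$. Hence $F$ is monotone, and each $\Phi_k$ is monotone in a
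direction that does not depend on the noise. Write $\Ball=[x_-,x_+]$. By
\eqref{eq_erg},
\[
\int_\Ball\E^x|D_k|\,dx\le\E|\Phi_k(x_+)-\Phi_k(x_-)|
=|\E\Phi_k(x_+)-\E\Phi_k(x_-)|\to0 .
\]
Jensen's inequality and Lemma~\ref{lem_lin}(c) give $\Lambda(p)<0$ for all
$p\in(0,1)$. The first claims now follow from the three theorems.

At a discontinuity of $\kappa$ the minimizer is not unique. All minimizers $v$
lie in a bounded part of the line $B^T\R$. Since $G$ is analytic, there are only
finitely many of them. So the OCP is switching, and
Theorem~\ref{thm_exc}(a),(c) gives the remaining claims.
\end{proof}

\section{EXAMPLES}\label{sec_ex}

The three examples below show that each of the obstructions found above occurs.

\medskip\noindent\textbf{A switching problem.}
We add an obstacle penalty to the example of \cite{Source}:
\[
X(k+1)=1.2X(k)+U(k)+W(k),\qquad W(k)\sim\mathcal N(0,10),\qquad
q(x)=x^2+750\,e^{-x^2/20},\qquad R=5 .
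\]
Let $f(y)=5y^2+\bar h(y)$. With $y=1.2x+u$, equation \eqref{eq_bell} becomes
\[
h(x)+\ell^s=q(x)+7.2x^2+\min_y\{f(y)-12xy\}.
\]
The minimum is concave in $x$, so $\bar h''\le\bar q''+14.4$. Since
$\bar q(y)=y^2+10+\frac{750}{\sqrt2}e^{-y^2/40}$, we get
\[
f''(0)\le26.4-\frac{750}{20\sqrt2}<0 .
\]
Thus $f$ is superlinear and not convex, so some supporting line touches its
graph at two points. As $f$ is analytic, the OCP is switching. By
Corollary~\ref{cor} and Theorem~\ref{thm_exc}(c), optimal solutions have the
exponential turnpike property, but $\mathcal E_N(\eps)=N^{1/2+o(1)}$ for small
$\eps$. Without the penalty, $\mathcal E_N(\eps)$ is bounded in $N$.

\medskip\noindent\textbf{A regular problem that is not $2$-dissipative.}
Let $n=l=1$, $q=0$ and $B=R=\Sigma_W=1$. For $t\in(0,1)$ choose a smooth
increasing diffeomorphism $a$ with $|a(x)|\le|x|/2$ that equals $x/2$ outside a
bounded set and maps $[2,2+t]$ affinely onto $[\frac12,1]$. The noise-free
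problem is strictly dissipative with a quadratic rate, because
\[
u^2+\tfrac14x^2-\tfrac14(a(x)+u)^2\ge\tfrac12u^2+\tfrac18x^2 .
\]
For the stochastic problem we have $h=0$, $\kappa=0$ and $\Delta=u^2$, so it is
regular. Keeping only the paths that remain in $[2,2+t]$ gives
$\Lambda(p)\ge\log\big(t(2t)^{-p}\gamma(3)\big)$. For each $p>1$ this is
positive for small $t$. Together with the proof of Corollary~\ref{cor}, this
shows that $\ltop<0$ and $p_\Lambda\to1$ as $t\to0$. So $2$-dissipativity fails
for small $t$, and the exponent in Theorem~\ref{thm_exc}(d) tends to $\frac12$.

\medskip\noindent\textbf{A problem without exponential pathwise turnpike.}
Let $n=l=2$, $q=0$ and $B=R=\Sigma_W=I$. In polar coordinates let
$\psi_0(r,\alpha)=(r,\alpha+g(r))$, where $g$ is smooth with compact support in
$(0,1)$. Up to rotations, $D\psi_0$ is a shear of size $rg'(r)$. For every unit
vector $e$, the mean of $\log|D\psi_0\,e|$ over $\alpha$ equals
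$\frac12\log(1+r^2g'(r)^2/4)$. Hence $I_0=\int\log|D\psi_0(x)e|\,dx$ does not
depend on $e$ and can be made arbitrarily large.

Divide $[0,1]^2$ into $m^2$ equal squares. Let $\psi$ be a rescaled copy of
$\psi_0$ on each inscribed disc and the identity elsewhere, and put $a=\psi/2$.
Again $\kappa=0$ and $F=a$. As $m\to\infty$,
\[
\E\log|D\psi(y+W)e|\to\tfrac14I_0\,\Prob(y+W\in[0,1]^2)
\]
uniformly in $y$ and $e$. Since $|a(x)|\le|x|/2+1$, we have
$\varrho^s([0,1]^2)\ge c_0>0$ independently of $g$ and $m$. Conditioning at each
step on the past gives $\ltop\ge c_0I_0/4-\log2-o(1)$. This is positive for
large $I_0$ and $m$. By Theorem~\ref{thm_exp}, the exponential turnpike property
fails, and the OCP is not $p$-dissipative for any $p$.

\section{SUMMARY}\label{sec_sum}

For the nonlinear and nonconvex problems of Assumption~\ref{ass}, the sign of
the top Lyapunov exponent decides the exponential pathwise turnpike property of
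optimal solutions. The moment Lyapunov exponents and the margin condition decide
which of the dissipation and turnpike estimates of the LQ theory remain valid in
$L^p$. They also show that near-optimal paths can spend a time of order
$N^{1-p_*/2}$, up to the precision of Theorem~\ref{thm_exc}(d), away from the
turnpike. Three borderline cases are not settled here: the value $p=1$ in
Theorem~\ref{thm_diss}, and, in Theorem~\ref{thm_exc}(d), the case $\ltop=0$ and
problems that are neither regular nor switching.

\end{document}
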